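# Prior-Free Convergence Rates for Performative Bayesian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a performative Bayesian game, players with private types repeatedly play a Bayesian equilibrium on data generated by their previous decisions, and learn from what they observe. Anonymous (2026) showed that this process converges when strong monotonicity exceeds the sensitivity of the data, but gave no rate and did not identify the limit. We do both, under the same threshold, for games with Lipschitz gradients. If each loss depends on the types only through the player's own type, play converges to the stable equilibrium of the *complete-information* game, even when the types are never learned. With exact observations, convergence is geometric almost surely. With noisy observations of decisions and one data sample per round, the mean squared error of the last iterate is $O(1/t)$, which is optimal. For general losses the bound has one more term, which we show is unavoidable. The constants do not depend on the prior or the type spaces, and types may be correlated and infinite-dimensional. An anchored variant extends these guarantees to arbitrarily strong negative feedback without moving the equilibrium.

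## 1 Introduction

A deployed decision often changes the data on which it is later judged (Perdomo et al., 2020). When several players deploy decisions, each faces a distribution shaped by all of them (Narang et al., 2023). Anonymous (2026) added private information to this model. In each round the players play a Bayesian equilibrium for the current data, observe the outcome, and revise their beliefs.

The main result of that paper, Theorem 3.7, states that this process converges if the game is $\alpha$-strongly monotone and the players' sensitivities satisfy $\alpha>(\sum_i\hat\varepsilon_i^2)^{1/2}$. Its proof first lets the beliefs converge and then deduces that the decisions follow. This route cannot give a general rate, because beliefs can converge arbitrarily slowly. It also leaves open how the limit depends on the prior.

**Example 1.1 (Private cost curves).** Producer $i$ chooses a quantity $y_i$ up to a capacity and incurs the loss $\theta_i(y_i)-y_i(z-b\sum_jy_j)$. Its type $\theta_i$ is a smooth convex cost curve, and the law of the demand intercept $z$ depends on the previous quantities. Rivals see quantities only with noise. Types are infinite-dimensional, many types pool at capacity, and most of each curve is never revealed. How quickly does this market settle, and where?

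We answer such questions without estimating the types. We track only how well each player can forecast one vector, its own gradient step at the complete-information equilibrium. Play cannot stay far from that equilibrium unless these forecasts improve.

### 1.1 Our Contributions

Let $\varepsilon\le(\sum_i\hat\varepsilon_i^2)^{1/2}$ be the joint sensitivity, $L$ the Lipschitz constant of the gradients, and $\kappa=L/(\alpha-\varepsilon)$.

- **Geometric Convergence to an Identified Limit:** With private values and exact observations, play reaches accuracy $\delta$ in $O(\kappa^2\log(\kappa/\delta))$ rounds, for every prior. The limit is the complete-information stable equilibrium (Theorem 3.4).
- **Optimal Rate under Noise:** In general, the mean squared error is bounded by the sum of a geometric term, a noise term of order $1/t$, and a term measuring how much losses depend on rivals' types (Theorem 3.7). None of the three can be removed (Proposition 3.8).
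- **Algorithm Design:** Anchoring each player at its previous decision extends the rates beyond the threshold when the excess feedback is negative, and introduces no bias (Theorem 4.1).

Relative to Anonymous (2026), we drop independence of types, compactness of type spaces and continuity in types. We add a Lipschitz bound, without which no uniform rate exists. We also impose our conditions for each type profile on the whole decision space.

### 1.2 Related Work

**Performative Prediction.** Without Bayesian learning, Narang et al. (2023) prove geometric convergence of retraining and an $O(1/t)$ rate for stochastic gradient play with tuned step sizes. Mahrous & Di Pietro (2026) give a spectral condition for contraction. Beyond the threshold, stable points are PPAD-hard to compute (Anagnostides et al., 2026), although no-regret play gives stable mixtures (Farina & Perdomo, 2026). None of these results concerns equilibrium play under evolving beliefs.

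**Bayesian Game.** Jordan (1991; 1992) showed that myopic Bayesian play in finite games approaches Nash equilibrium, and does so exponentially fast under regularity conditions on the prior. Koutsougeras & Yannelis (1994) obtain subsequential limits as information grows. Wu et al. (2021) study coupled belief and strategy dynamics with a finite parameter set. Tao & Xu (2026) prove non-asymptotic rates when types are redrawn from a parametric family and disclosed after every round. Vives (1993) shows that learning a common value from noisy actions can be slower than the parametric rate. We know of no earlier last-iterate rate for strongly monotone Bayesian games that is uniform over priors and type spaces, even without performativity.

**Techniques.** The Hilbert-space view of Bayesian equilibrium is due to Radner (1962) and Ui (2016). We handle constraints with the normal map of Robinson (1992). Lemma 3.3(1) adapts the projected fixed-point bound of Tsitsiklis & Van Roy (1999). Aaronson (2005) used mean squared forecasts as a prior-free potential for agreement protocols.

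Our argument for noisy observations follows a pattern from adaptive finite elements, where a residual bound is combined with quasi-orthogonality of successive solutions (Feischl, 2022; Feischl & Niederkofler, 2026). Lemma 3.6 is a weak form of quasi-orthogonality that allows for the performative delay.

## 2 Problem Formalization

### 2.1 Performative Bayesian Game

Player $i\in[n]$ has a nonempty compact convex decision set $\mathcal X_i\subset\mathbb R^{d_i}$. The product $\mathcal X\subset\mathbb R^d$ has diameter $D>0$. The Euclidean projection onto $\mathcal X$ is denoted by $\Pi$, and it acts player by player.

A state $\theta=(\theta_0,\theta_1,\dots,\theta_n)$ is drawn once from a common prior on an arbitrary measurable space. Player $i$ knows its type $\theta_i$. Deploying $x\in\mathcal X$ gives that player the data distribution $\mathcal D_i(x,\theta)$. The component $\theta_0$ lets the distribution maps themselves be uncertain. Fixed maps, as in Anonymous (2026), are a special case.

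Player $i$ has loss $\ell_i(z,y,\theta)$ at data $z$ and joint decision $y$. All functions are jointly measurable, and differentiation in $y_i$ is assumed to commute with expectation. Suppressing $\theta$, define
$$F_i(y,x)=\mathbb E_{z\sim\mathcal D_i(x,\theta)}\nabla_{y_i}\ell_i(z,y,\theta),\qquad F=(F_1,\dots,F_n).$$

The game has **private values** if each $\ell_i$ depends on $\theta$ only through $\theta_i$. Example 1.1 and the Cournot and Bertrand losses of Anonymous (2026) are of this kind.

For a general game, fix any reference losses $\ell_i^\circ(z,y,\theta_i)$ with private values, and let $F^\circ$ be their gradient field. We call
$$\beta=\sup_{y,x,\theta}|F(y,x)-F^\circ(y,x)|$$
the **interdependence**. With private values we take $\ell_i^\circ=\ell_i$, so $\beta=0$.

Throughout, $|\cdot|$ is the Euclidean norm. For random vectors, $\langle Y,Y'\rangle=\mathbb E[Y^\top Y']$ and $\|Y\|^2=\mathbb E|Y|^2$.

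### 2.2 Repeated Performative Bayesian Game

The information of player $i$ is an increasing sequence of $\sigma$-fields $(\mathcal F_{i,t})_{t\ge0}$, each containing $\sigma(\theta_i)$. Its belief in round $t$ is obtained by conditioning on $\mathcal F_{i,t}$.

**Definition 2.1.** Starting from a fixed $X_0\in\mathcal X$, the players alternate between two stages.

1. **Decision optimization.** In round $t\ge1$ they play a Bayesian equilibrium $X_t$ for the data induced by $X_{t-1}$. Each $X_{t,i}\in\mathcal X_i$ is $\mathcal F_{i,t}$-measurable and minimizes the conditional expected loss against the rivals' type-contingent decisions. Expected losses will be convex in the player's own decision, so this means that almost surely
$$\mathbb E[F_i(X_t,X_{t-1})\mid\mathcal F_{i,t}]^\top(y_i-X_{t,i})\ge0\quad\text{for all }y_i\in\mathcal X_i.\tag{1}$$
2. **Belief update.** After round $t\ge0$, everyone sees $O_t=X_t+\xi_t$. Player $i$ also sees $\hat{\mathcal D}_{t,i}$, which is either $\mathcal D_i(X_t,\theta)$ or the empirical distribution of a batch drawn from it. Both observations enter $\mathcal F_{i,t+1}$, which may contain further information as well.

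Feedback is **exact** if always $O_t=X_t$ and $\hat{\mathcal D}_{t,i}=\mathcal D_i(X_t,\theta)$.

### 2.3 Performatively Stable Bayesian Equilibrium

Let $\mathcal F_{i,\infty}=\sigma(\bigcup_t\mathcal F_{i,t})$, which carries the limiting belief of player $i$.

**Definition 2.2.** A *performatively stable Bayesian equilibrium* is a profile $X^{PS}$ with $\mathcal F_{i,\infty}$-measurable components that satisfies (1) with information $\mathcal F_{i,\infty}$ and with $X^{PS}$ in place of both $X_t$ and $X_{t-1}$.

A *complete-information stable equilibrium* is a point $X^\star=X^\star(\theta)\in\mathcal X$ such that $F(X^\star,X^\star)^\top(y-X^\star)\ge0$ for all $y\in\mathcal X$.

The second notion involves neither the prior nor the history of play.

## 3 Theoretical Results

We state the assumptions, treat exact feedback, and then allow noise. We end with lower bounds.

### 3.1 Monotonicity and Sensitivity

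**Assumption 3.1.** There are constants $0\le\varepsilon<\alpha\le L$ and $G$ such that, for every $\theta$ and all $x,x',y,y'\in\mathcal X$, we have $|F(y,x)|\le G$ and
$$
\begin{aligned}
(F(y,x)-F(y',x))^\top(y-y')&\ge\alpha|y-y'|^2,\\
|F(y,x)-F(y',x)|&\le L|y-y'|,\\
|F(y,x)-F(y,x')|&\le\varepsilon|x-x'|.
\end{aligned}
$$

If each $F_i$ is $\hat\varepsilon_i$-Lipschitz in $x$, the last condition holds with $\varepsilon=(\sum_i\hat\varepsilon_i^2)^{1/2}$. Our bounds use
$$m=\alpha-\varepsilon,\qquad\kappa=L/m,\qquad B=D+G/L.$$

### 3.2 Convergence Rates for Performatively Stable Bayesian Equilibria

The following objects appear only in the analysis. Set
$$\eta=m/L^2,\qquad\gamma=\frac1{2\kappa^2},\qquad q_1=\eta\varepsilon,\qquad q_0=1-\gamma-q_1,$$
and let $T(y,x)=y-\eta F(y,x)$.

Define $(P_tY)_i=\mathbb E[Y_i\mid\mathcal F_{i,t}]$ and $Q_t=I-P_t$. Then $P_t$ is an orthogonal projection in $L^2$, and its range $V_t$ increases with $t$. Put
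$$W_t=T(X_t,X_{t-1}),\quad U_t=P_tW_t\quad(t\ge1),\qquad U_0=X_0,\qquad U^\star=T(X^\star,X^\star).$$

**Lemma 3.2.** *Under Assumption 3.1, the profiles $X_t$, $X^{PS}$ and $X^\star$ exist and are unique up to null sets. Moreover, $X_t=\Pi U_t$, $X^\star=\Pi U^\star$ and $\|X_t-X^{PS}\|\to0$.*

We measure the error of play and the error of the players' forecasts by
$$e_t=\|U_t-U^\star\|,\qquad R_t=\|Q_tU^\star\|^2.$$
The sequence $R_t$ is nonincreasing. Since $\Pi$ is nonexpansive, $U_t\in V_t$ and $\eta\le1/L$, we have
$$\|X_t-X^\star\|\le e_t,\qquad R_t\le e_t^2,\qquad e_0\le B.$$

**Lemma 3.3.** *Under Assumption 3.1, the following hold.*

1. *For all $t\ge a\ge0$, we have $e_t^2\le e_a^2/\gamma$.*
2. *For all $t\ge1$, with $g_t=F(X_t,X_{t-1})$,*
$$\gamma e_t^2\le q_1(e_{t-1}^2-e_t^2)+(R_t-R_{t+1})+2\eta\,|\langle Q_{t+1}U^\star,g_t\rangle|.\tag{2}$$

The last term of (2) vanishes if every player can evaluate its own gradient once the round is over. The remaining terms telescope, which gives our first theorem.

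**Theorem 3.4.** *Suppose Assumption 3.1 holds, values are private and feedback is exact. Then, for every prior, $X^{PS}=X^\star$ almost surely, and*
$$\mathbb E|X_t-X^\star|^2\le4\kappa^2B^2\exp\Big(-\frac t{3\kappa^2}\Big)\qquad(t\ge1).$$
*Moreover, for each $p\in(0,1)$, with probability at least $1-p$,*
$$|X_t-X^\star|^2\le\frac{24\kappa^4B^2}{p}\exp\Big(-\frac t{6\kappa^2}\Big)\quad\text{for all }t\ge1.$$
*In particular, convergence is geometric almost surely.*

The proofs are in Appendices B–D. Anonymous (2026) points out that pooling can keep types hidden forever. Theorem 3.4 shows that, with private values, what stays hidden has no effect on the limiting decisions.

### 3.3 Finite Sample Analysis with Noisy Observations

Let $\mathcal G_t=\sigma(\theta,\mathcal F_{1,t},\dots,\mathcal F_{n,t})$. After round $t$, player $i$ knows the function
$$\hat F_{t,i}(y)=\mathbb E_{z\sim\hat{\mathcal D}_{t,i}}\nabla_{y_i}\ell_i^\circ(z,y,\theta_i).$$

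**Assumption 3.5 (Finite Variance).** For every $t$ and every $\mathcal G_t$-measurable $Y\in\mathcal X$, the errors $\xi_t$ and $\hat F_t(Y)-F^\circ(Y,X_t)$ have mean zero given $\mathcal G_t$. Their $L^2$ norms are at most $\tau$ and $\sigma$, respectively.

For the data, one fresh sample per player per round suffices if the gradient variance is bounded. We write $\nu=L\tau+\sigma$.

With a nonlinear gradient, substituting $O_t$ for $X_t$ gives a biased estimate. Averaging past signals reduces that bias only if play has stayed nearly constant. The next lemma shows that play is nearly constant on average over time scales, whatever information arrives.

**Lemma 3.6.** *Under Assumption 3.1, for all $a\ge0$ and $M\ge1$,*
$$\sum_{a<s<t\le a+M}\frac{\|X_t-X_s\|^2}{t-s}\le\frac{16Me_a^2}{\gamma^2}.$$

Call a game **additive** if
$$\nabla_{y_i}\ell_i^\circ(z,y,\theta_i)=f_i(y_i,\theta_i)+A_i(\theta_i)y+h_i(z,\theta_i),$$
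where the matrix $A$ with row blocks $A_i$ has operator norm at most $L$. This places no restriction on the distribution maps.

**Theorem 3.7.** *There is an absolute constant $C$ such that, under Assumptions 3.1 and 3.5, for every prior and every $t\ge1$,*
$$\mathbb E|X_t-X^{PS}|^2+\mathbb E|X_t-X^\star|^2\le C\kappa^2\left(B^2\,2^{-t/(\Gamma\kappa^2)}+\frac{\Gamma\nu^2}{m^2t}+\frac{\beta^2}{m^2}\right).\tag{3}$$
*Here one may take:*

1. *$\Gamma=C$, if feedback is exact or the game is additive;*
2. *$\Gamma=\exp(C\kappa^6)$, in every case.*

*In particular, with private values, $X^{PS}=X^\star$ almost surely and $\mathbb E|X_t-X^\star|^2=O(1/t)$.*

The proofs are in Appendices E and F.

Theorem 3.9 of Anonymous (2026) concerns players who optimize against their latest batch, and it guarantees convergence only to a neighborhood of $X^{PS}$. Our players treat the data as they treat the types, by conditioning on everything they have seen. Sampling noise then leaves no lasting error, and no step size or batch size has to be tuned. The expectation in (3) includes the prior on the distribution maps.

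### 3.4 Lower Bounds

**Proposition 3.8.** *There are games with independent types and $\varepsilon=0$ that have the following properties.*

1. *For every $\kappa>1$ and $n\ge2$, some $n$-player game with private values and exact feedback satisfies*
$$|X_t-X^\star|^2\ge\frac{B^2}{32}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2t}\qquad(1\le t\le n/2).$$
2. *For all $\tau,\sigma>0$, some additive game with private values, $m=1/2$ and $L=2$ satisfies*
$$\mathbb E|X_t-X^\star|^2\ge\frac1{\pi^2+t/\tau^2}+\frac1{\pi^2+t/\sigma^2}\qquad(t\ge1).$$
3. *For every $\beta>0$ and $N\ge1$, some game with exact feedback, $m=L=1$ and $B\le4\beta$ satisfies $X^{PS}=X^\star$ and $|X_N-X^\star|^2=\beta^2/2$.*

The proof is in Appendix G. Part 1 shows that a rate must depend on $L$, although retraining under complete information would finish in one round. Part 3 shows that, without private values, no uniform bound on the distance to the limit tends to zero.

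## 4 Algorithm Design

When $\varepsilon\ge\alpha$, Anonymous (2026) restores convergence with a quadratic penalty centered at the origin, which moves the equilibrium. We center the penalty at the previous decision. This is the classical proximal device, studied for decision-dependent problems by Drusvyatskiy & Xiao (2023).

**Algorithm 1 (Anchored Bayesian play).** In round $t$, each player $i$ adds $\frac\lambda2|y_i-X_{t-1,i}|^2$ to its loss. Decisions and beliefs then follow Definition 2.1.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.5 hold, except that $\varepsilon$ may be arbitrarily large. Suppose also that, for some $\varepsilon_-\in[0,\alpha)$ and all arguments,*
$$(F(y,x)-F(y,x'))^\top(x-x')\ge-\varepsilon_-|x-x'|^2.$$
*Then the original game has a unique $X^\star$. With $\lambda=\varepsilon^2/(\alpha-\varepsilon_-)$, Theorems 3.4 and 3.7 hold for Algorithm 1 and this $X^\star$, after replacing $(m,L,B)$ by $\big((\alpha-\varepsilon_-)/2,\ L+\lambda,\ 2B\big)$.*

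The proof is in Appendix H.

## 5 Applications

We report no experiments. Instead we check our hypotheses in the two markets of Anonymous (2026), with compact convex decision sets and costs held fixed over time.

**Cournot Competition.** With price slope $b>0$ and performative strength $s\ge0$,
$$F_i(y,x)=b\Big(y_i+\sum_jy_j\Big)+s\sinh^{-1}\Big(\sum_jx_j\Big)+\theta_i+\text{const}.$$
The game is additive and has private values, with $\alpha=b$, $L=b(n+1)$ and $\varepsilon=sn$. The dependence on $x$ is the gradient of a convex function, so $\varepsilon_-=0$. Algorithm 1 therefore reaches the unregularized stable equilibrium for every $s$. It does so geometrically with exact feedback and at rate $1/t$ with noise, and the constants are polynomial in the parameters.

**Bertrand Competition.** Each gradient is the sum of a linear function of prices and terms involving the firm's own cost and demand sample. This game is also additive with private values. Theorem 3.7(1) applies whenever Assumptions 3.1 and 3.5 hold.

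## 6 Conclusion

With private values, decisions in a performative Bayesian game approach the complete-information stable equilibrium at a rate that no prior can slow. The order $1/t$ under noise is optimal.

The dependence on $\kappa$ is not settled. With exact feedback, the worst-case number of rounds per digit of accuracy lies between order $\kappa$ and order $\kappa^2$. For non-additive games with noise, our constant is exponential in a power of $\kappa$, and we do not know whether this is necessary. Outside Theorem 3.4, our guarantees are in mean square only.

# Appendix

## A Auxiliary Results

**Theorem A.1 (Hilbert's inequality; Hardy et al., 1952).** *For finite sequences $(u_s)$ and $(v_t)$ in a real Hilbert space, indexed by integers,*
$$\Big|\sum_{s\ne t}\frac{\langle u_s,v_t\rangle}{t-s}\Big|\le\pi\Big(\sum_s\|u_s\|^2\Big)^{1/2}\Big(\sum_t\|v_t\|^2\Big)^{1/2}.$$

The vector form follows from the scalar one by expanding in an orthonormal basis and applying Cauchy–Schwarz.

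**Theorem A.2 (A case of the van Trees inequality; Gill & Levit, 1995).** *Let $u$ have density $\cos^2(\pi u/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Every estimator of $u$ from $k$ conditionally independent $\mathcal N(u,s^2)$ observations has mean squared error at least $(\pi^2+k/s^2)^{-1}$.*

We also use the elementary relations
$$\eta/\gamma=2/m,\qquad q_1=m\varepsilon/L^2\le1/4,\qquad q_0=1-\eta\alpha+\eta^2L^2/2.$$

## B Proof of Lemma 3.2

Expanding the square shows that $T(\cdot,x)$ is Lipschitz with constant $(1-2\eta\alpha+\eta^2L^2)^{1/2}\le q_0$. Hence
$$|T(y,x)-T(y',x')|\le q_0|y-y'|+q_1|x-x'|.\tag{4}$$
By Minkowski's inequality, (4) also holds in $L^2$ for random arguments.

By the variational characterization of $\Pi$, an $\mathcal X$-valued $X_t\in V_t$ satisfies (1) exactly when
$$X_t=\Pi\big(X_t-\eta P_tF(X_t,X_{t-1})\big)=\Pi P_tT(X_t,X_{t-1}).$$
The $\mathcal X$-valued elements of $V_t$ form a complete metric space. The map $Y\mapsto\Pi P_tT(Y,X_{t-1})$ preserves this space and is a contraction by (4). So $X_t$ exists, is unique, and equals $\Pi U_t$.

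Since $q_0+q_1<1$, the same argument applies to $Y\mapsto\Pi P_\infty T(Y,Y)$ and gives $X^{PS}$. Applied for each $\theta$ to $x\mapsto\Pi T(x,x)$, it gives $X^\star=\Pi U^\star$. This point is measurable in $\theta$, being a limit of iterates.

Finally, let $\Delta_t=\|X_t-X^{PS}\|\le D$ and $W_\infty=T(X^{PS},X^{PS})$. Then
$$\Delta_t\le\|P_tW_t-P_\infty W_\infty\|\le q_0\Delta_t+q_1\Delta_{t-1}+\|(P_t-P_\infty)W_\infty\|.$$
The last term tends to zero by $L^2$ martingale convergence. Thus $\limsup\Delta_t\le(1-\gamma)\limsup\Delta_t$, and so $\Delta_t\to0$. ∎

## C Proof of Lemma 3.3

By (4),
$$\|W_t-U^\star\|\le q_0e_t+q_1e_{t-1}.\tag{5}$$
Since $q_0+q_1\le1$, Cauchy–Schwarz gives
$$\|W_t-U^\star\|^2\le q_0e_t^2+q_1e_{t-1}^2.\tag{6}$$
The decomposition $U_t-U^\star=P_t(W_t-U^\star)-Q_tU^\star$ is orthogonal, so
$$e_t^2=\|P_t(W_t-U^\star)\|^2+R_t.\tag{7}$$

*Part 1.* Equations (6) and (7) give $(\gamma+q_1)e_t^2\le q_1e_{t-1}^2+R_t$. For $t>a$ we have $R_t\le R_a\le e_a^2$. Hence $e_{t-1}^2\le e_a^2/\gamma$ implies $e_t^2\le e_a^2/\gamma$, and the claim follows by induction from $t=a$.

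*Part 2.* The projections $P_t$ and $Q_{t+1}$ have orthogonal ranges. By (7),
$$
\begin{aligned}
\|W_t-U^\star\|^2&\ge\|P_t(W_t-U^\star)\|^2+\|Q_{t+1}(W_t-U^\star)\|^2\\
&\ge e_t^2-R_t+R_{t+1}-2\langle Q_{t+1}U^\star,W_t\rangle.
\end{aligned}
$$
Since $X_t\in V_{t+1}$, we have $\langle Q_{t+1}U^\star,W_t\rangle=-\eta\langle Q_{t+1}U^\star,g_t\rangle$. Comparing with (6) and using $1-q_0=\gamma+q_1$ proves (2). ∎

## D Proof of Theorem 3.4

With private values and exact feedback, $g_{t,i}=\hat F_{t-1,i}(O_t)$ is $\mathcal F_{i,t+1}$-measurable. So $g_t\in V_{t+1}$, and the last term of (2) is zero.

Put $\Psi_t=q_1e_t^2+R_{t+1}$, and note that $\Psi_t\le\frac54e_t^2$. Inequality (2) becomes $\Psi_t+\gamma e_t^2\le\Psi_{t-1}$. Therefore
$$\Big(1+\frac2{5\kappa^2}\Big)\Psi_t\le\Psi_{t-1},\qquad e_t^2\le\Psi_{t-1}/\gamma.$$
Since $1+2u/5\ge\exp(u/3)$ on $[0,1]$ and $\Psi_0\le\frac54B^2$,
$$e_t^2\le\tfrac52\kappa^2B^2\exp\Big(-\frac{t-1}{3\kappa^2}\Big)\le4\kappa^2B^2\exp\Big(-\frac t{3\kappa^2}\Big).$$
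This is the first bound, and Lemma 3.2 now gives $X^{PS}=X^\star$.

Summing the first bound with weights yields
$$\mathbb E\sum_{t\ge1}\exp\Big(\frac t{6\kappa^2}\Big)|X_t-X^\star|^2\le24\kappa^4B^2.$$
Markov's inequality gives the second bound. The sum is finite almost surely, which gives the last claim. ∎

## E Proof of Lemma 3.6

Let $\bar e=e_a/\sqrt\gamma$ and $\delta_{t,s}=\|U_t-U_s\|$, so that $\|X_t-X_s\|\le\delta_{t,s}$. Lemma 3.3(1) gives $\delta_{t,s}\le2\bar e$ for $s,t\ge a$. For $s>a$, put $E_s=Q_sW_s=W_s-U_s$. By (5), $\|E_s\|\le2\bar e$.

Since $E_s\perp V_s$,
$$\langle E_s,U_t-U_a\rangle=0\qquad(a\le t\le s).\tag{8}$$
For $a<s<t$, use (8), then $E_t\perp U_t-U_s$, and then (4):
$$
\begin{aligned}
\langle E_s,U_t-U_a\rangle&=\langle E_s-E_t,U_t-U_s\rangle\\
&=\delta_{t,s}^2-\langle W_t-W_s,U_t-U_s\rangle\\
&\ge(1-q_0)\delta_{t,s}^2-q_1\delta_{t,s}\delta_{t-1,s-1}\\
&\ge\gamma\delta_{t,s}^2+\frac{q_1}2\big(\delta_{t,s}^2-\delta_{t-1,s-1}^2\big).
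\end{aligned}
$$

Divide by $t-s$ and sum over $a<s<t\le a+M$.

On the left, (8) lets us extend the sum to all pairs $s\ne t$ in $(a,a+M]$. Theorem A.1 then bounds it by $4\pi M\bar e^2$.

On the right, for each fixed gap $k=t-s$, the differences in parentheses telescope to at least $-\delta_{a+k,a}^2\ge-4\bar e^2$. Their total contribution is therefore at least $-2M\bar e^2$. Hence
$$\gamma\sum_{a<s<t\le a+M}\frac{\delta_{t,s}^2}{t-s}\le(4\pi+2)M\bar e^2\le\frac{16Me_a^2}\gamma.\qquad∎$$

## F Proof of Theorem 3.7

Put $N_1=\Gamma\kappa^2$, $N_2=\Gamma\nu^2/m^2$ and $r_*=48\beta/m$. We establish the following halving property.

> **(H)** If $r>r_*$ and $e_a\le r$, then $e_t\le r/2$ for some $t$ with $a\le t\le a+N_1+N_2/r^2$.

### F.1 Property (H) implies the theorem

Fix $t\ge1$, and let $k\ge0$ be the largest integer with
$$kN_1+\frac{N_2(4^k-1)}{3B^2}\le t.$$
Starting from $e_0\le B$, apply (H) with $r=B,B/2,\dots,B/2^{k-1}$ in turn, stopping early if $r\le r_*$. This produces a time $a\le t$ with $e_a\le\max(B2^{-k},r_*)$.

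By maximality of $k$, either $(k+1)N_1>t/2$ or $N_24^{k+1}/(3B^2)>t/2$. In both cases $B^24^{-k}\le4B^22^{-t/N_1}+3N_2/t$. Lemma 3.3(1) gives
$$\|X_t-X^\star\|^2\le2\kappa^2\big(4B^22^{-t/N_1}+3N_2/t+r_*^2\big).$$
Letting $t\to\infty$ and using Lemma 3.2, we get $\|X^{PS}-X^\star\|^2\le2\kappa^2r_*^2$. The triangle inequality yields (3).

### F.2 Property (H) for exact feedback or additive games

We first find $\hat g_t\in V_{t+1}$ such that
$$\hat g_t=F^\circ(X_t,X_{t-1})+\zeta_t,\qquad\mathbb E[\zeta_t\mid\mathcal G_{t-1}]=0,\qquad\|\zeta_t\|\le\nu.\tag{9}$$

With exact feedback, take $\hat g_t=\hat F_{t-1}(X_t)$, so that $\zeta_t=0$. In an additive game, take
$$\hat g_{t,i}=f_i(X_{t,i},\theta_i)+A_i(\theta_i)O_t+\mathbb E_{z\sim\hat{\mathcal D}_{t-1,i}}h_i(z,\theta_i).$$
Then $\zeta_t=A\xi_t+[\hat F_{t-1}(y)-F^\circ(y,X_{t-1})]$, and the bracket does not depend on $y$. Assumption 3.5 gives (9).

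Now $Q_{t+1}U^\star$ is orthogonal to $\hat g_t$. Also $Q_{t-1}U^\star$ is $\mathcal G_{t-1}$-measurable, so it is orthogonal to $\zeta_t$. Consequently,
$$
\begin{aligned}
|\langle Q_{t+1}U^\star,g_t\rangle|&\le\beta\sqrt{R_{t+1}}+|\langle(Q_{t+1}-Q_{t-1})U^\star,\zeta_t\rangle|\\
&\le\beta\sqrt{R_{t+1}}+\nu\sqrt{R_{t-1}-R_{t+1}}.
\end{aligned}
$$

Insert this in (2) and sum over $a<t\le a+N$. We have $R_t\le r^2$ for $t\ge a$, and $\sum_t(R_{t-1}-R_{t+1})\le2r^2$. By Cauchy–Schwarz,
$$\gamma\sum_{t=a+1}^{a+N}e_t^2\le2r^2+2\eta N\beta r+2\eta\nu r\sqrt{2N}.$$
Dividing by $\gamma N$ gives
$$\min_{a<t\le a+N}e_t^2\le\frac{4\kappa^2r^2}N+\frac{4\beta r}m+\frac{4\sqrt2\,\nu r}{m\sqrt N}.$$
For $r>r_*$ and $N=\lceil48\kappa^2+4608\nu^2/(m^2r^2)\rceil$, each term is at most $r^2/12$. So (H) holds with $\Gamma=4608$.

### F.3 Property (H) in general

Assume $r>r_*$ and $e_a\le r$. Set
$$K=\lceil\exp(368^2\kappa^6)\rceil,\qquad w=1+\Big\lfloor\frac{256\nu^2}{m^2r^2}\Big\rfloor,\qquad N=2wK^2,$$
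and let $\Phi_t=\sum_{a<s<t}\|X_t-X_s\|^2/(t-s)$. Lemma 3.6 gives
$$\sum_{t=a+1}^{a+2N}\Phi_t\le32Nr^2/\gamma^2.\tag{10}$$

We estimate the current decision from old signals, and then evaluate the gradient there on more recent data. The two ranges of lags are
$$I=\{2wK,\dots,2wK^2-1\},\qquad J=\{w,\dots,wK-1\}.$$
Let $(u_k)_{k\in I}$ and $(v_k)_{k\in J}$ be probability weights proportional to $1/k$. Both harmonic sums are at least $\log K\ge1$. Thus the weight at lag $k$ is at most $1/(k\log K)\le1/w$, and both $\sum u_k^2$ and $\sum v_k^2$ are at most $1/w$.

Fix $t$ with $a+N<t\le a+2N$, and define
$$\hat X=\Pi\Big(\sum_{k\in I}u_kO_{t-k}\Big),\qquad\hat g=\sum_{k\in J}v_k\hat F_{t-1-k}(\hat X).$$
All time indices here exceed $a$. Every player knows $\hat X$ by round $t-2wK+1$, so $\hat g\in V_t$.

*Error of $\hat X$.* The errors $\xi_s$ are martingale differences, hence orthogonal. By Jensen's inequality,
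$$\|\hat X-X_t\|\le\sum_{k\in I}u_k\|X_{t-k}-X_t\|+\frac\tau{\sqrt w}\le\sqrt{\frac{\Phi_t}{\log K}}+\frac\tau{\sqrt w}.$$

*Error of $\hat g$.* Each index $s=t-1-k$ with $k\in J$ satisfies $s\ge t-wK\ge t-2wK+1$, so $\hat X$ is $\mathcal G_s$-measurable. By Assumption 3.5, the errors $\hat F_s(\hat X)-F^\circ(\hat X,X_s)$ are martingale differences of norm at most $\sigma$. Using Assumption 3.1, $\varepsilon\le L$ and Jensen's inequality again,
$$
\begin{aligned}
\|\hat g-g_t\|&\le\frac\sigma{\sqrt w}+\beta+L\|\hat X-X_t\|+\varepsilon\sum_{k\in J}v_k\|X_{t-1-k}-X_{t-1}\|\\
&\le\beta+\frac\nu{\sqrt w}+\frac{L(\sqrt{\Phi_t}+\sqrt{\Phi_{t-1}})}{\sqrt{\log K}}=:S_t.
\end{aligned}
$$

*Error of play.* Since $X_t$ and $\hat g$ lie in $V_t$,
$$\|Q_tW_t\|=\eta\|Q_t(g_t-\hat g)\|\le\eta S_t.$$
We have $U_t-U^\star=(W_t-U^\star)-Q_tW_t$, so (5) gives
$$\gamma e_t\le q_1(e_{t-1}-e_t)+\eta S_t.$$

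Average this over $a+N<t\le a+2N$. The first term telescopes, and we have $e_{a+N}\le\sqrt2\,\kappa r$ and $q_1/\gamma\le2\kappa$. By (10), the averages of $\sqrt{\Phi_t}$ and $\sqrt{\Phi_{t-1}}$ are each at most $\sqrt{32}\,r/\gamma$. Hence
$$\min_{a+N<t\le a+2N}e_t\le\frac{3\kappa^2r}N+\frac{2\beta}m+\frac{2\nu}{m\sqrt w}+\frac{46\kappa^3r}{\sqrt{\log K}}.$$

By the choice of $r_*$, $K$ and $w$, each term is at most $r/8$. The elapsed time is at most $2N\le4K^2(1+256\nu^2/(m^2r^2))$. So (H) holds with $\Gamma=1024K^2=\exp(O(\kappa^6))$. ∎

## G Proof of Proposition 3.8

In all three games $X_0=0$, and the players observe only their own types and the feedback in Definition 2.1.

*Part 1.* Let $q=(\kappa-1)/(\kappa+1)$ and $\mathcal X_i=[-q^{i-1},q^{i-1}]$. Let the types be independent uniform signs, and take
$$\ell_1=\tfrac12(y_1-\theta_1)^2,\qquad\ell_i=\tfrac12(y_i-q\theta_iy_{i-1})^2\quad(i\ge2).$$
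The Jacobian of $F$ is $I-qS$, where $S$ is a signed shift of norm one. So Assumption 3.1 holds with $\alpha=1-q$ and $L=1+q$. The field vanishes at $X_i^\star=q^{i-1}\theta_1\cdots\theta_i$, so we may take $G=LD$ and $B=2D$.

We claim that $X_{t,i}=X_i^\star$ for $i\le t$ and $X_{t,i}=0$ for $i>t$. If this holds in all earlier rounds, the history before round $t$ reveals exactly $\theta_1,\dots,\theta_{t-1}$. In the claimed profile:

- each player $i\le t$ knows $X_i^\star$ and has zero loss;
- player $t+1$ assigns mean zero to its predecessor's decision, so zero is its best response;
- every later player best responds to zero with zero.

Uniqueness of the equilibrium proves the claim. For $t\le n/2$ it follows that
$$|X_t-X^\star|^2=q^{2t}\sum_{j=0}^{n-t-1}q^{2j}\ge\frac{q^{2t}}2\cdot\frac{D^2}4=\frac{q^{2t}B^2}{32}.$$

*Part 2.* Take three players with decisions in $[-1,1]$. Let $\theta_0$ and $\theta_1$ be independent with the density in Theorem A.2, and let the other types be constant. The losses are
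$$\ell_1=\tfrac12(y_1-\theta_1)^2,\qquad\ell_2=\tfrac12(y_2-y_1)^2,\qquad\ell_3=\tfrac12(y_3-z)^2.$$
Player 3 draws one sample $z\sim\mathcal N(\theta_0,\sigma^2)$ per round. The first decision is observed with independent $\mathcal N(0,\tau^2)$ noise, and the others are observed exactly. The assumptions hold with $\alpha=1/2$ and $L=2$, and $X^\star=(\theta_1,\theta_1,\theta_0)$.

Player 1 plays $\theta_1$ in every round $t\ge1$. By induction, everything players 2 and 3 know in round $t$ is a function of $t-1$ noisy copies of $\theta_1$ and $t$ noisy copies of $\theta_0$. The two experiments are independent. Applying Theorem A.2 to $X_{t,2}$ and $X_{t,3}$ gives the bound.

*Part 3.* Let $\theta_1,\dots,\theta_N$ be independent uniform signs, and put $\theta_0=\theta_{N+1}=1$. Set $c_i=\beta/\sqrt{2N}$ for $i\le N$ and $c_{N+1}=\beta/\sqrt2$. For $1\le i\le N+1$, take
$$\mathcal X_i=[-c_i,c_i],\qquad\ell_i=\tfrac12(y_i-c_i\theta_{i-1}\theta_i)^2,\qquad\ell_i^\circ=\tfrac12y_i^2.$$
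The interdependence is $\beta$, and we may take $\alpha=L=1$ and $D=G=2\beta$.

Player $i$ plays $c_i\theta_i\,\mathbb E[\theta_{i-1}\mid\mathcal F_{i,t}]$. By induction, the history before round $t\le N+1$ reveals exactly $\theta_1,\dots,\theta_{t-1}$. So $X_{t,i}=X_i^\star$ for $i\le t$, and $X_{t,i}=0$ otherwise. Thus $|X_N-X^\star|^2=\beta^2/2$, while $X_t=X^\star$ for all $t>N$. ∎

## H Proof of Theorem 4.1

Append the player's own deployed decision $x_i$, which it knows, to each of its data points. Algorithm 1 is then an instance of Definition 2.1 with gradient field
$$F^\lambda(y,x)=F(y,x)+\lambda(y-x).$$
Add the same penalty to the reference losses. This preserves private values, additivity, $\beta$, $\tau$ and $\sigma$.

In $y$, the field $F^\lambda$ is $(\alpha+\lambda)$-strongly monotone and $(L+\lambda)$-Lipschitz. In $x$, using $\varepsilon^2=\lambda(\alpha-\varepsilon_-)$,
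$$
\begin{aligned}
|F^\lambda(y,x)-F^\lambda(y,x')|^2&\le(\lambda^2+2\lambda\varepsilon_-+\varepsilon^2)|x-x'|^2\\
&\le\Big(\lambda+\frac{\alpha+\varepsilon_-}2\Big)^2|x-x'|^2.
\end{aligned}
$$
So Assumption 3.1 holds for $F^\lambda$ with $m=(\alpha-\varepsilon_-)/2$. Also $|F^\lambda|\le G+\lambda D$, and $D+(G+\lambda D)/(L+\lambda)\le2B$.

Finally, $F^\lambda(x,x)=F(x,x)$. Both equilibrium notions in Definition 2.2 are therefore the same for the anchored and the original losses. Lemma 3.2 and Theorems 3.4 and 3.7, applied to $F^\lambda$, complete the proof. ∎
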